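\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\U{\mathcal{U}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{On the moments that determine the log-normal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the sets $\Lambda$ of real numbers for which the standard log-normal density has maximal entropy among the densities sharing its moments of orders $\lambda\in\Lambda$. This happens if and only if these moments determine the distribution, if and only if the $\Lambda$-translates of $\exp(-t^2/2)$ are complete in $L^p(\R)$, $1\le p<\infty$, and if and only if a non-linear version of Hilbert's inequality, formed with the counting function of $\Lambda$, fails. For the orders $\lambda_k=(4\pi k(1-a/\log^2k))^{1/2}$, $k$ large, these statements are true precisely when $a>\pi^2/8$. The determinacy criterion extends to every random variable $X>0$ such that $\log X$ has a log-concave density and $\log \mathbb{E}X^s$ is finite and of polynomial growth on $\R$.
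\end{abstract}

\section{Introduction and main results}
The moment of real order $s$ and the entropy of a probability density $f$ on $(0,\infty)$ are
$$
M(s)=\int_0^\infty x^sf(x)\,dx,\qquad H[f]=-\int_0^\infty f(x)\log f(x)\,dx.
$$
Let $\Lambda\subset\R\setminus\{0\}$. We call $f$ {\em $\Lambda$-determinate} if $f(x)\,dx$ is the only positive measure $\mu$ on $(0,\infty)$ with $\int x^\lambda\,d\mu(x)=M(\lambda)$ for all $\lambda\in\Lambda$. Whenever we disprove determinacy, we do so by means of probability densities. Our results are therefore unchanged if only probability measures $\mu$ are admitted.

The standard log-normal density
\begin{equation}\label{eq:ln}
g(x)=\frac{1}{x\sqrt{2\pi}}\exp(-\log^2(x)/2),\quad x>0,
\end{equation}
has $M(s)=\exp(s^2/2)$. Stieltjes \cite{St} observed that multiplying $g$ by $1+r\sin(2\pi\log x)$ changes no moment of integer order. Following \cite{Sto}, we speak of a Stieltjes class when the densities $f(1+rh)$, $-1\le r\le1$, are distinct and share the prescribed moments.

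Novi Inverardi and Tagliani \cite{NT}, arguing with fractional moments, asserted that $g$ is singled out among the densities with the same integer moments by having the largest entropy. Berg and Pedersen \cite{BP} refuted this by computing the entropy along the family of Stieltjes. Two questions remain. Which moments must be prescribed to make the assertion true? And is there any $\Lambda$ for which the entropy singles out $g$, although the moments alone do not?

For orders with a finite accumulation point there are general uniqueness theorems, cf.\ \cite{Li}. Moment and closure problems with orders tending to infinity go back to Boas \cite{Bo}, Fuchs \cite{Fu} and Malliavin \cite{Ma}. The closure theorems of \cite{Fu,Ma} concern separated sequences, and we shall see that these are much too sparse to determine $g$.

The substitution $t=\log x$ connects our questions with the problem of describing the complete systems of translates $\exp(-(t-\lambda)^2/2)$, $\lambda\in\Lambda$. Zalik \cite{Za} proved that for completeness in $L^2(\R)$ it is necessary that $\sum|\lambda|^{-2}=\infty$ and sufficient that $\sum|\lambda|^{-2-\varepsilon}=\infty$ for some $\varepsilon>0$; see also \cite{Se}. For sets having a density of order two, Ascensi \cite{As} located the critical density, which is $1/(4\pi)$ in our normalization. Completeness in $L^2(\R)$ means that $\Lambda$ is a uniqueness set for the Fock space. Descriptions of zero sets and uniqueness sets by potential theory in the plane can be found in \cite{Kh} and, for the Fock space, in the recent papers \cite{HM,HY}.

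We answer both questions for every $\Lambda$, by a condition involving only one real variable. Let $n(s)\in[0,\infty]$ be the number of points of $\Lambda$ lying strictly between $0$ and $s$, where $s$ may have either sign. Let $\mathcal P$ be the set of polynomials $P(\xi)=\sum_{k\ge1}a_k\xi^k$ with real coefficients and no constant term, and put $\|P\|^2=\sum a_k^2$.

\begin{thm}\label{thm:ln}
For $\Lambda\subset\R\setminus\{0\}$ and $1\le p<\infty$ the following are equivalent:
\begin{enumerate}
\item[\rm(i)] No probability density with the same moments of orders $\lambda\in\Lambda$ as $g$ has larger entropy than $g$.
\item[\rm(ii)] The density $g$ is $\Lambda$-determinate.
\item[\rm(iii)] The functions $\exp(-(t-\lambda)^2/2)$, $\lambda\in\Lambda$, span a dense subspace of $L^p(\R)$.
\item[\rm(iv)] $\displaystyle\sup_{P\in\mathcal P}\left(\int_{-1}^1 n(P(\xi))\,\frac{d\xi}{|\xi|}-\frac14\|P\|^2\right)=\infty.$
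\end{enumerate}
The conditions are not affected by adding or removing finitely many points of $\Lambda$. If they fail, a density with larger entropy can be found in a Stieltjes class $g(1+rh)$.
\end{thm}

In particular, the answer to the second question is no. If $n(s)$ is replaced by $s^2/(4\pi)$, the expression in (iv) is at most zero by Hilbert's inequality, so (iv) says that a non-linear Hilbert inequality fails. The condition is variational, but it is monotone in $n$, and it can be evaluated at the critical density.

\begin{thm}\label{thm:crit}
{\rm(a)} The conditions of Theorem~\ref{thm:ln} fail if, for some constant $C$ and all large $|s|$,
$$
n(s)\le\frac{s^2}{4\pi}\left(1+\frac{\pi^2}{32\log^2|s|}+\frac{C}{\log^3|s|}\right).
$$
{\rm(b)} They hold if, for some $c>\pi^2/32$ and all large $s>0$,
$$
n(s)\ge\frac{s^2}{4\pi}\left(1+\frac{c}{\log^2s}\right).
$$
{\rm(c)} They hold if $\limsup_{s\to\infty}n(s)/s^2>1/2$.
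\end{thm}

\begin{cor}\label{cor:seq}
Let $a\in\R$, let $k_0\ge2$ satisfy $\log^2k_0>a$, and put
$$
\lambda_k=\sqrt{4\pi k\left(1-\frac{a}{\log^2k}\right)},\quad k\ge k_0.
$$
For $\Lambda=\{\lambda_k\}$, and likewise for $\Lambda=\{\pm\lambda_k\}$, the conditions of Theorem~\ref{thm:ln} hold if and only if $a>\pi^2/8$.
\end{cor}

For $a=0$ there is an explicit analogue of the example of Stieltjes. The densities
\begin{equation}\label{eq:chirp}
g(x)\left[1+r\sin\left(\tfrac12\log^2x-\tfrac{\pi}{8}\right)\right],\quad -1\le r\le1,
\end{equation}
share the moments of orders $\pm\sqrt{4\pi k}$, $k=0,1,\ldots$, and one of them has entropy larger than $H[g]+0.011$.

The equivalence of (ii) and (iv) is a special case of a general criterion. Put $\kappa(s)=\log M(s)$ and $\varphi(t)=e^tf(e^t)$, and consider the conditions
\begin{enumerate}
\item[(G)] $\kappa(s)\le C(1+|s|)^A$ for all $s\in\R$, for some $C>0$ and some integer $A\ge1$;
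\item[(L)] $\varphi$ is log-concave.
\end{enumerate}
Under (G) we define
\begin{equation}\label{eq:J}
J(P)=\int_{-1}^1n(P(\xi))\,\frac{d\xi}{|\xi|}-\frac1{2\pi}\int_0^{2\pi}\kappa(\re P(e^{i\theta}))\,d\theta
\end{equation}
and $J(\Lambda,f)=\sup_{P\in\mathcal P}J(P)$. For $f=g$ this is the supremum in (iv).

\begin{thm}\label{thm:gen}
Let $f$ satisfy {\rm(G)} and let $\Lambda\subset\R\setminus\{0\}$.

{\rm(a)} If $J(\Lambda,f)=\infty$, then $f$ is $\Lambda$-determinate.

{\rm(b)} If $J(\Lambda,f)<\infty$ and {\rm(L)} holds, there is a Stieltjes class $f(1+rh)$ whose members share the moments of orders $\lambda\in\Lambda$.
\end{thm}

Condition (G) requires all moments of negative order to be finite. For positive orders this can be avoided, so that the Weibull and generalized gamma densities are covered as well. Let $f_\varepsilon$ be the restriction of $f$ to $(\varepsilon,\infty)$, normalized to have integral one.

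\begin{cor}\label{cor:pos}
Let $f$ be positive on $(0,\infty)$, and assume {\rm(L)} and the inequality in {\rm(G)} for $s\ge0$ only. Let $\Lambda\subset(0,\infty)$ have no accumulation point in $[0,\infty)$. Then $f$ is $\Lambda$-determinate if and only if $J(\Lambda,f_\varepsilon)=\infty$ for every $\varepsilon>0$.
\end{cor}

Several tools in the proofs are known. The extremal subharmonic function and the reflection argument belong to the theory of partial balayage, cf.\ \cite{GS}. Lemma~\ref{lem:dual} is a duality in the spirit of \cite{Kh} and of Poletsky's disc formula \cite{Po}; its simple form comes from $\Lambda$ being real. We also use H\"ormander's existence theorem and Gauss quadrature for Chebyshev systems. A correction of relative size $1/\log^2$ is familiar from the finite sections of Hilbert's inequality \cite{BW}.

The main difficulty in Theorem~\ref{thm:gen}(a) is that the moments of a competing measure are not controlled inside the gaps of $\Lambda$. We show that if they are large in a gap, then the orders beyond that gap can be discarded at a summable cost.

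\section{Proofs}
We begin with Corollary~\ref{cor:seq}. Since $\log k=2\log\lambda_k+O(1)$, the counting function satisfies
$$
n(s)=\frac{s^2}{4\pi}\left(1+\frac{a}{4\log^2s}+O(\log^{-3}s)\right),\quad s\to\infty.
$$
The corollary therefore follows from parts (a) and (b) of Theorem~\ref{thm:crit}.

From now on $f$ satisfies (G) unless otherwise stated, and $C,c$ denote positive constants which may change from line to line. The function $\kappa$ is smooth, convex and not affine, $\kappa(0)=0$, and by convexity
\begin{equation}\label{eq:growth}
|\kappa(s)|+|\kappa'(s)|\le C(1+|s|)^A.
\end{equation}
We write $z=s+iy$ and regard $\kappa$ also as the function $\kappa(\re z)$ on $\C$. Measures are transferred to $\R$ by $t=\log x$, and $M_\mu(z)=\int e^{zt}\,d\mu(t)$. Thus $M$ is the entire function belonging to $\varphi(t)\,dt$. For the basic facts about subharmonic functions we refer to \cite{Ra}.

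For $E\subset\R$ let $\U(E)$ be the set of subharmonic functions $u\not\equiv-\infty$ on $\C$ such that $u\le\kappa$ and such that $u(z)-\log|z-\lambda|$ is bounded above near each $\lambda\in E$. Then $u(z)-\log|z-\lambda|$ extends subharmonically to $\lambda$, so the Riesz measure of $u$ has mass at least one at $\lambda$.

Suppose that $\U(E)\ne\emptyset$. Then $E$ has no finite accumulation point. By the maximum principle the bounds near $\lambda$ are uniform in $u$, so the regularized upper envelope $u_E$ of $\U(E)$ is the largest element of $\U(E)$. We put
$$
w_E=\kappa-u_E\ge0,\qquad D_E=\{w_E>0\}.
$$
The set $D_E$ is open and contains $E$. These definitions and the next lemma apply to any smooth convex function in place of $\kappa$.

\begin{lemma}\label{lem:env}
Assume that $\U(E)\ne\emptyset$. Then $u_E$ is harmonic in $D_E\setminus E$, and $u_E(z)-\log|z-\lambda|$ is harmonic near each $\lambda\in E$. Moreover $u_E(s+iy)$ is even in $y$ and non-decreasing for $y\ge0$.
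\end{lemma}

\noindent{\bf Proof:}
Given $z_0\in D_E$, choose a closed disc $|z-z_0|\le\rho$, meeting $E$ at most in $z_0$, on which $\sup u_E<\inf\kappa$. Inside the disc replace $u_E$ by the Poisson integral of its boundary values, and add $\log(|z-z_0|/\rho)$ if $z_0\in E$. The new function lies in $\U(E)$ and is at least $u_E$. Hence it equals $u_E$, which proves the first assertion.

Evenness follows from maximality. For $y_0>0$ define $v(z)=u_E(z)$ if $\im z\le y_0$ and
$$
v(z)=\max\{u_E(z),u_E(\bar z+2iy_0)\}\quad\text{if }\im z>y_0.
$$
This function is upper semicontinuous, and $v\ge u_E$ with equality on the line $\im z=y_0$. It therefore satisfies the sub-mean inequality also on that line. Thus $v\in\U(E)$, so $v=u_E$. This gives $u_E(s+iy_0+iy)\ge u_E(s+iy_0-iy)$ for all $y,y_0>0$. $\square$

\begin{lemma}\label{lem:dual}
For $\Lambda\subset\R\setminus\{0\}$ we have $J(\Lambda,f)<\infty$ if and only if $\U(\Lambda)\ne\emptyset$.
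\end{lemma}

\noindent{\bf Proof:}
Suppose that $\U(\Lambda)\ne\emptyset$ and put $u=u_\Lambda$. By Lemma~\ref{lem:env}, $u(0)$ is finite. Let $0\ne P\in\mathcal P$, and let $\xi_j$ be the points of $(-1,1)$ where $P$ takes a value in $\Lambda$. By the intermediate value theorem, $n(P(\xi))$ is at most the number of $\xi_j$ between $0$ and $\xi$. Jensen's formula for $u\circ P$ now gives
$$
\int_{-1}^1n(P(\xi))\,\frac{d\xi}{|\xi|}\le\sum_j\log\frac1{|\xi_j|}\le\frac1{2\pi}\int_0^{2\pi}u(P(e^{i\theta}))\,d\theta-u(0).
$$
Since $u\le\kappa$, we get $J(\Lambda,f)\le-u(0)$.

Conversely, suppose that $J(\Lambda,f)<\infty$. Taking $P$ linear, we see that $\Lambda$ has no finite accumulation point. Fix $\varepsilon>0$ and a subset $E\subset\Lambda$ with $m<\infty$ points. Let $u,w,D$ be the objects $u_E,w_E,D_E$ formed with $\kappa_\varepsilon(s)=\kappa(s)+\varepsilon s^2/2$ in place of $\kappa$. We shall prove that
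\begin{equation}\label{eq:w0}
w(0)\le J(\Lambda,f).
\end{equation}

Put $\rho^2=2m/\varepsilon$, and let $\omega(z)=\log(\rho/|z|)-(1-|z|^2/\rho^2)/2$ for $|z|<\rho$ and $\omega(z)=0$ elsewhere. Then $\omega\ge0$ and $\Delta\omega\le\varepsilon/m-2\pi\delta_0$. Hence $\kappa_\varepsilon-\sum_{\lambda\in E}\omega(\cdot-\lambda)$ is admissible. This shows that $u$ exists and that $D$ is bounded.

Next, $w$ tends to zero at $\partial D$. Indeed, let $z\in D$ be close to $\partial D$, let $z'\in\partial D$ be a nearest point, and put $d=|z-z'|$. Since $w$ is subharmonic in $D\setminus E$, the value $w(z)$ is at most the mean of $w$ over the disc with centre $z$ and radius $d$. As $w\ge0$, this is at most four times the mean over the disc with centre $z'$ and radius $2d$. The latter mean is $O(d^2)$, because $w(z')=0$ and $\Delta w\le\kappa_\varepsilon''$.

Since $J(\Lambda,f)\ge J(0)=0$, we may assume that $0\in D$. Let $D_0$ be the component of $D$ containing $0$. By Lemma~\ref{lem:env}, $D_0$ contains the segment $[z,\bar z]$ whenever it contains $z$. It is therefore symmetric and simply connected. The conformal map $\psi$ of the unit disc onto $D_0$ with $\psi(0)=0$, $\psi'(0)>0$ has real coefficients and maps $(-1,1)$ increasingly onto $D_0\cap\R$. Write $E\cap D_0=\{\psi(\xi_j)\}$ and $\psi_r(\zeta)=\psi(r\zeta)$. For $r<1$ close to $1$, Lemma~\ref{lem:env} and Jensen's formula give
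$$
w(0)=\sum_j\log\frac r{|\xi_j|}-\frac1{2\pi}\int_0^{2\pi}(\kappa_\varepsilon-w)(\psi_r(e^{i\theta}))\,d\theta.
$$
The sum is at most $\int_{-1}^1n(\psi_r(\xi))\,d\xi/|\xi|$, so $w(0)\le J(\psi_r)+o(1)$ as $r\to1$, with $J(\psi_r)$ defined by \eqref{eq:J}. The Taylor polynomials of $\psi_r$ converge uniformly on the closed disc, and $n$ is lower semicontinuous. By Fatou's lemma $J(\psi_r)\le J(\Lambda,f)$, and \eqref{eq:w0} follows.

Now let $E$ increase to $\Lambda$ and $\varepsilon$ decrease to $0$ along a sequence. The functions $u$ decrease, and by \eqref{eq:w0} their limit is finite at $0$. It belongs to $\U(\Lambda)$. $\square$

\begin{lemma}\label{lem:ent}
Assume that $\U(E)\ne\emptyset$. For each $K>0$ there is an entire function $F\not\equiv0$ which vanishes on $E$ and satisfies
\begin{equation}\label{eq:F}
|F(z)|\le C(1+|z|)^{-K}M(\re z).
\end{equation}
Consequently $\U(E\cup S)\ne\emptyset$ for every finite set $S\subset\R$.
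\end{lemma}

\noindent{\bf Proof:}
Put $u=u_E$. We first show that the Riesz measure of $u$ has infinite mass in the open upper half-plane. By Lemma~\ref{lem:env} and monotone convergence, the translates $u(\cdot+iy)$ converge in $L^1_{\rm loc}$, as $y\to\infty$, to a function of $\re z$. The limit has non-negative Laplacian, so it agrees almost everywhere with a convex function $\ell(\re z)$, and $u\le\ell$.

If $\ell$ were affine, $u-\ell$ would be constant by Liouville's theorem. This is impossible for $E\ne\emptyset$, since $u=-\infty$ on $E$, and for $E=\emptyset$, since then $u=\kappa$. Thus $\Delta\ell\ne0$. It follows that all high vertical translates of some fixed square carry Riesz mass of $u$ bounded away from zero, and the total mass is infinite.

Given $N$, take a compact subset of the open upper half-plane carrying mass at least $N$, and subtract from $u$ the logarithmic potential of this part of the Riesz measure. We obtain a subharmonic function $v\not\equiv-\infty$ with the same singularities on $E$ and with
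$$
v(z)\le\kappa(\re z)-N\log(1+|z|)+C.
$$
By H\"ormander's theorem \cite[Theorems 4.4.4 and 4.4.5]{Ho}, for every subharmonic $v\not\equiv-\infty$ on $\C$ there is an entire function $F\not\equiv0$ with
$$
\iint|F(z)|^2e^{-2v(z)}(1+|z|^2)^{-3}\,ds\,dy<\infty.
$$
Near $\lambda\in E$ we have $e^{-2v}\ge c|z-\lambda|^{-2}$, so $F(\lambda)=0$. On the disc with centre $z$ and radius $(1+|z|)^{-A}$ the function $\kappa$ has bounded oscillation by \eqref{eq:growth}. The sub-mean inequality for $|F|^2$ on this disc gives \eqref{eq:F} with $K=N-A-3$.

For the last assertion, take $K$ larger than the number of points of $S$. Then $\log|cF(z)\prod_{\lambda\in S}(z-\lambda)|$ lies in $\U(E\cup S)$ for small $c>0$. $\square$

\medskip
Since $\kappa\in\U(\emptyset)$, we have $\U(E)\ne\emptyset$ for all finite $E$. The next lemma is a form of the classical Markov--Krein inequalities.

\begin{lemma}\label{lem:quad}
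Let $T$ be a set of $2m$ real numbers, and let $j(s)$ be the number of points of $T$ larger than $s$. There is a finitely supported positive measure $\nu$ with $M_\nu=M$ on $T$ such that
$$
(-1)^{j(s)}(M_\mu(s)-M_\nu(s))\ge0
$$
for every positive measure $\mu$ with $M_\mu=M$ on $T$ and every real $s$ with $M_\mu(s)<\infty$.
\end{lemma}

\noindent{\bf Proof:}
A non-zero non-negative combination of the functions $e^{\lambda t}$, $\lambda\in T$, has positive integral against $\varphi$. Hence $(M(\lambda))_{\lambda\in T}$ is an interior point of the convex cone generated by the curve $(e^{\lambda t})_{\lambda\in T}$, $t\in\R$. It is then interior to the cone generated by some compact arc of the curve. For a Chebyshev system of $2m$ functions on a compact interval, each interior point of the moment cone is represented by a measure with exactly $m$ atoms, the lower principal representation \cite[Chapter II, Section 3]{KS}. Let $\nu$ be this measure.

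For $s\notin T$ let $e(t)$ be the combination of the $e^{\lambda t}$ which agrees with $e^{st}$, together with its derivative, at the atoms of $\nu$. Then $e^{st}-e(t)$ is a sum of $2m+1$ exponentials with $m$ double zeros. By Descartes' rule of signs it has no further zeros, and its coefficients alternate in sign. Hence $(-1)^{j(s)}(e^{st}-e(t))\ge0$ on $\R$. Integrating against $\mu$ and $\nu$ gives the inequality. $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:gen}(a):}
Assume that $\mu\ne\varphi\,dt$ is a positive measure with $M_\mu=M$ on $\Lambda$. By Lemma~\ref{lem:dual} it suffices to prove that $\U(\Lambda)\ne\emptyset$, and we may suppose that $\Lambda$ is infinite. The function $M_\mu$ is holomorphic in the vertical strip over the interior of the convex hull of $\Lambda$. By uniqueness of the Fourier transform it is not identical with $M$ there.

The set $\Lambda$ cannot have a finite accumulation point $a$. For then, by Rolle's theorem, each derivative of $M_\mu-M$ would have real zeros tending to $a$, and Fatou's lemma would give $\int t^{2k}e^{at}\,d\mu\le M^{(2k)}(a)$ for all $k\ge0$. Summing the series for $\cosh(st)$, we would find that $M_\mu$ is entire, and hence that $M_\mu=M$.

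Put $K=A+2$ and fix a subset $S=\{s_0<s_1<\cdots<s_{K+3}\}$ of $\Lambda$. Let
$$
I=[s_0,s_{K+3}],\qquad q(z)=(z-s_3)(z-s_4)\cdots(z-s_{K+2}),
$$
and fix $b\in(s_1,s_2)$ with $\eta:=|M_\mu(b)-M(b)|>0$. For a finite set $E\subset\Lambda\setminus S$ let $I(E)$ be the convex hull of $E\cup S$. We shall prove that
\begin{equation}\label{eq:claim}
w_E(b)\le C_0+C_0\int_{I(E)}\frac{ds}{(1+|s|)^2}.
\end{equation}
Here and below all constants are independent of $E$. Once this is known, we let $E$ increase to $\Lambda\setminus S$. The functions $u_E$ decrease to an element of $\U(\Lambda\setminus S)$, and Lemma~\ref{lem:ent} gives $\U(\Lambda)\ne\emptyset$.

\smallskip
{\em Step 1: an entire function vanishing on $E$.}
Remove from $E\cup S$ none, one or both of $s_1,s_2$, so that the remaining set $T$ has an even number of points and $(-1)^{j(b)}(M(b)-M_\mu(b))=\eta$. Let $\nu$ be the measure of Lemma~\ref{lem:quad}, and put $R(s)=M_\nu(s)/M(s)$. Applying the lemma to $\mu$ and to $\varphi\,dt$, we get
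\begin{equation}\label{eq:R}
|M_\nu(b)-M(b)|\ge\eta,\qquad R\le1\ \text{ outside }I(E).
\end{equation}
Also $R\le C$ on $I$, because $M_\nu$ is convex and equals $M$ at the endpoints of $I$.

The function $G=(M_\nu-M)/q$ is entire, vanishes on $E$, and satisfies
$$
|G(s+iy)|\le M(s)\,\frac{R(s)+1}{|q(s)|}.
$$
In the strip $\re z\in I$ we have $|G|\le C$, by the maximum principle on small discs around the zeros of $q$. Let $B$ be the maximum of $(R+1)/|q|$ outside the interior of $I$, attained at $s^*$. Then $|G(z)|\le\max\{B,C_1\}M(\re z)$ on $\C$, so $\log|G|-\log\max\{B,C_1\}$ belongs to $\U(E)$. Consequently
\begin{equation}\label{eq:G}
|G(s)|\le\max\{B,C_1\}\,M(s)\exp(-w_E(s)),\quad s\in\R.
\end{equation}

Outside the interior of $I$ we have $|q(s)|\ge c(1+|s|)^K$. We can therefore fix $C_2\ge C_1$ so large that $B>C_2$ implies
\begin{equation}\label{eq:big}
s^*\notin I,\qquad R(s^*)+1\ge4(1+|s^*|)^K.
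\end{equation}
If $B\le C_2$, then \eqref{eq:R} and \eqref{eq:G} with $s=b$ give $w_E(b)\le C$.

\smallskip
{\em Step 2: the case $B>C_2$.}
Now $R(s^*)\ge3$. By \eqref{eq:R} the point $s^*$ lies between two consecutive points $\beta<\beta'$ of $T$. The interval $(\beta,\beta')$ is disjoint from $I$, and its endpoint farthest from $I$ belongs to $E$. From \eqref{eq:G} with $s=s^*$ and \eqref{eq:big} we get
$$
\delta:=w_E(s^*)\le\log\frac{R(s^*)+1}{R(s^*)-1}\le\frac4{R(s^*)+1}\le(1+|s^*|)^{-K}.
$$
The function $\log M_\nu$ is convex and equals $\kappa$ at $\beta$ and $\beta'$, so
$$
\log3\le\log R(s^*)\le(\beta'-\beta)(\kappa'(\beta')-\kappa'(\beta)).
$$
By \eqref{eq:growth} this gives $\beta'-\beta\ge c(1+|s^*|)^{-A}$. Since $K=A+2$, we conclude that
\begin{equation}\label{eq:delta}
\delta\le C\int_\beta^{\beta'}\frac{ds}{(1+|s|)^2}.
\end{equation}

Let $\Pi$ be the open half-plane bounded by $\re z=s^*$ and containing $b$. Put $E'=E\cap\Pi$, which is a proper subset of $E$. On $\partial\Pi$, Lemma~\ref{lem:env} gives $u_E\ge\kappa(s^*)-\delta\ge u_{E'}-\delta$. The function equal to $\max\{u_E,u_{E'}-\delta\}$ in $\Pi$ and to $u_E$ elsewhere is therefore subharmonic. It belongs to $\U(E)$, so it equals $u_E$. Hence
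$$
w_E(b)\le w_{E'}(b)+\delta.
$$
The intervals $I(E')$ and $(\beta,\beta')$ are disjoint and contained in $I(E)$. Thus \eqref{eq:claim} follows from Step 1 and \eqref{eq:delta} by induction on the number of points of $E$; for $E=\emptyset$ only the case $B\le C_2$ can occur. $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:gen}(b):}
By Lemmas~\ref{lem:dual} and \ref{lem:ent} there is $F\not\equiv0$ vanishing on $\Lambda$ and satisfying \eqref{eq:F} with $K$ as large as we please. Passing to $F(z)+\overline{F(\bar z)}$ or $i(F(z)-\overline{F(\bar z)})$, we may assume that $F$ is real on $\R$. Multiplying by $z^l$ for a suitable integer $l\le2$, we may also assume that $F$ has a zero of order exactly two at $0$, and that \eqref{eq:F} holds with $K=A+3$.

By Cauchy's theorem the real continuous function
$$
\chi(t)=\frac1{2\pi}\int_{-\infty}^\infty F(s+iy)e^{-(s+iy)t}\,dy
$$
does not depend on $s$, and
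\begin{equation}\label{eq:chi}
|\chi(t)|\le C(1+|s|)^{-A-2}M(s)e^{-st},\quad s,t\in\R.
\end{equation}
Fourier inversion gives $F(z)=\int e^{zt}\chi(t)\,dt$.

Letting $s\to\pm\infty$ in \eqref{eq:chi}, we see that $\chi$ vanishes outside the interior of the support of $\varphi$. For $t$ in this interior, (L) allows us to choose $s$ so that the probability density $\varphi_s(\tau)=e^{s\tau}\varphi(\tau)/M(s)$ attains its maximum at $\tau=t$. By \eqref{eq:growth},
$$
\int e^{|\tau|}\varphi_s(\tau)\,d\tau\le\frac{M(s+1)+M(s-1)}{M(s)}\le\exp(C(1+|s|)^A).
$$
Thus $\varphi_s$ has mass at least $1/2$ on an interval of length $C(1+|s|)^A$, and $\varphi_s(t)\ge c(1+|s|)^{-A}$. Since $M(s)e^{-st}=\varphi(t)/\varphi_s(t)$, we obtain from \eqref{eq:chi}
\begin{equation}\label{eq:dom}
|\chi(t)|\le C(1+|s|)^{-2}\varphi(t).
\end{equation}
After multiplying $F$ by a small constant we have $|\chi|\le\varphi$. Put $h(e^t)=\chi(t)/\varphi(t)$ where $\varphi(t)>0$, and $h=0$ elsewhere. Then $|h|\le1$ and
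\begin{equation}\label{eq:h}
\int_0^\infty x^zh(x)f(x)\,dx=F(z).
\end{equation}
As $F\not\equiv0$ vanishes on $\Lambda\cup\{0\}$, the family $f(1+rh)$ is the required Stieltjes class. $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:ln}:}
The density $g$ satisfies (G) and (L). Theorem~\ref{thm:gen}(a) shows that (iv) implies (ii), and clearly (ii) implies (i). By Lemmas~\ref{lem:dual} and \ref{lem:ent}, (iv) is not affected by finite changes of $\Lambda$.

Suppose that (iv) fails, and take $F,\chi,h$ from the preceding proof. We have $-\log g(e^t)=\log\sqrt{2\pi}+t+t^2/2$. Using \eqref{eq:h}, $F(0)=0$ and $\log(1+rh)\le rh$, we find
\begin{align}
H[g(1+rh)]&=H[g]-r\int_0^\infty hg\log g\,dx-\int_0^\infty g(1+rh)\log(1+rh)\,dx\nonumber\\
&\ge H[g]+\alpha r-r^2,\qquad \alpha=F'(0)+F''(0)/2.\label{eq:gain}
\end{align}
Since $F$ has a zero of order exactly two at $0$, we have $\alpha\ne0$. Hence (i) fails. Furthermore, \eqref{eq:dom} holds with $s=t$ in the present case. Thus $\chi/\varphi\in L^1(\R)\cap L^\infty(\R)$, and
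$$
\int\frac{\chi(t)}{\varphi(t)}e^{-(t-\lambda)^2/2}\,dt=\sqrt{2\pi}\,e^{-\lambda^2/2}F(\lambda)=0,\quad\lambda\in\Lambda.
$$
So (iii) fails too.

Finally suppose that (iii) fails, and let $0\ne h_0\in L^{p'}(\R)$ annihilate the translates, where $1/p+1/p'=1$. The entire function $F_0(z)=\int h_0(t)e^{zt-t^2/2}\,dt$ is not identically zero and vanishes on $\Lambda$. By H\"older's inequality $|F_0(s+iy)|\le Ce^{s^2/2}$. Hence $\U(\Lambda)\ne\emptyset$, and (iv) fails by Lemma~\ref{lem:dual}. $\square$

\medskip
For the class \eqref{eq:chirp}, a Gaussian integral shows that \eqref{eq:h} holds with
$$
F(z)=2^{-1/4}\exp(z^2/4)\sin(z^2/4).
$$
This vanishes at $\pm\sqrt{4\pi k}$, and $\alpha=2^{-9/4}$. Taking $r=\alpha/2$ in \eqref{eq:gain} gives a gain in entropy of at least $2^{-13/2}>0.011$.

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:pos}:}
Each $f_\varepsilon$ satisfies (G) and (L). If $J(\Lambda,f_\varepsilon)<\infty$, the function $h$ of Theorem~\ref{thm:gen}(b) for $f_\varepsilon$ vanishes on $(0,\varepsilon)$ and also gives a Stieltjes class for $f$.

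Conversely, suppose that $f$ is not $\Lambda$-determinate. We may assume that $\Lambda$ is infinite. In the proof of Theorem~\ref{thm:gen}(a) let $S$ consist of the $K+4$ smallest points of $\Lambda$, and define $\U(E)$ by functions subharmonic in the half-plane $\re z>s_0$ only. The proofs of Lemma~\ref{lem:env}, Lemma~\ref{lem:quad} and \eqref{eq:claim} then use $M(s)$ and \eqref{eq:growth} only for $s\ge s_0$, and they apply unchanged; the class $\U(E)$ is non-empty by Step 1. In the limit we obtain a subharmonic function $u\le\kappa$ in this half-plane with the required singularities on $\Lambda\setminus S$ and with $u(b+iy)\ge u(b)>-\infty$.

Choose an affine function $\ell$ of $\re z$ with $\ell(s_1)\ge\kappa(s_1)$ and $\ell(b)\le u(b)$. Define $v=\ell$ for $\re z\le s_1$, $v=\max\{\ell,u\}$ for $s_1<\re z<b$, and $v=u$ for $\re z\ge b$. Then $v$ is subharmonic on $\C$.

The moments $M_\varepsilon$ of $f_\varepsilon$ satisfy $M(s)\le2M_\varepsilon(s)$ for $s\ge0$ and $M_\varepsilon(s)\ge c(2\varepsilon)^s$ for $s\le0$, where $c>0$ depends on $\varepsilon$. If $\log(2\varepsilon)$ is less than the slope of $\ell$, it follows that $v(z)\le\log M_\varepsilon(\re z)+C$. Lemmas~\ref{lem:ent} and \ref{lem:dual}, applied to $f_\varepsilon$, give $J(\Lambda,f_\varepsilon)<\infty$. $\square$

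\medskip
\noindent{\bf Proof of Theorem~\ref{thm:crit}:}
Here $J(P)$ is the expression in (iv). It makes sense for every $P$ in the Hardy space $H^2$ of the disc with real coefficients and $P(0)=0$. Applying Fatou's lemma to the Taylor polynomials, we see that $J(P)\le J(\Lambda,g)$ for these $P$ too.

Write $P(\xi)=\xi Q(\xi)$, substitute $\xi=\tanh(\tau/2)$, and put
$$
v(\tau)=\frac{Q(\tanh(\tau/2))}{\sqrt2\cosh(\tau/2)}.
$$
Then
\begin{equation}\label{eq:sub}
P=\sqrt2\sinh(\tau/2)\,v,\qquad\frac{d\xi}{|\xi|}=\frac{d\tau}{|\sinh\tau|},\qquad\frac{P^2}{|\sinh\tau|}=|\tanh(\tau/2)|\,v^2.
\end{equation}
The map $Q\mapsto v$ is the standard isomorphism of $H^2$ onto the Hardy space of the strip $|\im\tau|<\pi/2$. Let $\hat v$ be the unitary Fourier transform. Plancherel's theorem on the two boundary lines gives
\begin{equation}\label{eq:PW}
\pi\|P\|^2=\int_{-\infty}^\infty\cosh(\pi\omega)|\hat v(\omega)|^2\,d\omega.
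\end{equation}
By the Paley--Wiener theorem, every real $v\in L^2(\R)$ for which this integral is finite arises from such a $P$. We put $d(s)=4\pi n(s)-s^2$.

\smallskip
(a) The hypothesis gives constants $L_0$ and $s_0>\exp(L_0+2)$ such that
$$
d(s)\le\frac{\pi^2}{32}\,\frac{s^2}{(\log|s|-L_0)^2},\quad |s|\ge s_0.
$$
For $|s|\le s_0$ we have $d(s)\le C|s|$, since $n$ is bounded there and vanishes near $0$. Fix $L\ge24$ with $\exp(L_0+L/2)\ge s_0$, and put $\ell=|\tau|+L$. The function $|s|/(\log|s|-L_0)^2$ increases for $|s|\ge s_0$. Considering separately $|s|\ge\exp(L_0+\ell/2)$ and $|s|<\exp(L_0+\ell/2)$, we obtain
$$
d(s)\le\frac{\pi^2}{8}\,\frac{s^2}{\ell^2}+C|s|\,\frac{e^{\ell/2}}{\ell^2},\quad s,\tau\in\R.
$$
Let $P\in\mathcal P$, so that $v$ decays exponentially. From \eqref{eq:sub}, \eqref{eq:PW} and $\cosh(\pi\omega)\ge1+\pi^2\omega^2/2$ we get
$$
4\pi J(P)\le-\frac{\pi^2}2\int\left(v'^2-\frac{v^2}{4\ell^2}\right)d\tau-\int(1-|\tanh(\tau/2)|)v^2\,d\tau+C\int\frac{|v|}{\ell^2}\,d\tau.
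$$

Write $v=\ell^{1/2}V$ and $\mathcal E=\int\ell V'^2\,d\tau$. Integration by parts on each half-line shows that the first integral equals $\mathcal E-V(0)^2$. Since $V(0)^2\le2\int_0^1V^2\,d\tau+2\mathcal E/L$, the second integral is at least
$$
\frac L2\int_0^1V^2\,d\tau\ge\frac L4V(0)^2-\frac{\mathcal E}2.
$$
By the Cauchy--Schwarz inequality $|V(\tau)|\le|V(0)|+(\mathcal E\log\ell)^{1/2}$, so the third integral is at most $C(|V(0)|+\mathcal E^{1/2})$. Since $L/4-\pi^2/2\ge1$, we arrive at
$$
4\pi J(P)\le-\mathcal E-V(0)^2+C(|V(0)|+\mathcal E^{1/2}).
$$
The right-hand side is bounded above independently of $P$.

\smallskip
(b) We have $4c>\pi^2/8$, and the constant $1/4$ in Hardy's inequality is sharp. Hence there is a smooth function $Y\ge0$ with compact support in $(0,\infty)$ such that
$$
\gamma:=4c\int\frac{Y(x)^2}{x^2}\,dx-\frac{\pi^2}2\int Y'(x)^2\,dx>0.
$$
For large $N$ let $P$ correspond to
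$$
v(\tau)=\frac N{\sqrt{2\pi}}\int Y\left(\frac{\tau-t}N\right)e^{-t^2/2}\,dt,\qquad\hat v(\omega)=N^2\hat Y(N\omega)e^{-\omega^2/2}.
$$
Then $0<v\le CN$ and $v(Nx)/N\to Y(x)$ as $N\to\infty$. Dominated convergence in \eqref{eq:PW} gives
$$
\pi\|P\|^2=\int v^2\,d\tau+N\left(\frac{\pi^2}2\int Y'^2\,dx+o(1)\right).
$$
If $a>0$ is the smallest point of the support of $Y$, then $v(\tau)\le CN\exp(-(aN-\tau)^2/2)$ for $\tau\le aN$. Splitting the integrals at $aN/2$, we see that
$$
\int_{-\infty}^\infty v^2\,d\tau-\int_1^\infty\tanh(\tau/2)v^2\,d\tau\to0.
$$

By hypothesis $d(s)\ge cs^2/\log^2(e+s)-C$ for all $s\ge0$. For $\tau\ge1$ we have $P>0$ and $\log(e+P)\le\tau/2+\log N+C$. We discard the non-negative contribution from $\tau<1$ to the integral in (iv) and use \eqref{eq:sub}. This yields
$$
4\pi J(P)\ge c\int_1^\infty\frac{\tanh(\tau/2)\,v^2\,d\tau}{(\tau/2+\log N+C)^2}-N\left(\frac{\pi^2}2\int Y'^2\,dx+o(1)\right)-C.
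$$
The substitution $\tau=Nx$ and Fatou's lemma give $4\pi J(P)\ge N(\gamma-o(1))$, which tends to infinity.

\smallskip
(c) There are $\theta>1$ and arbitrarily large $s$ with $n(s)\ge\theta s^2/2$. For such $s$ put $r=\theta^{-1/2}$ and
$$
P(\xi)=\frac{s(1-r^2)\,\xi}{r(1-r\xi)}.
$$
Then $\|P\|^2=(\theta-1)s^2$ and $P(\xi)\ge s$ for $r\le\xi<1$. Therefore
$$
J(P)\ge n(s)\log\frac1r-\frac14\|P\|^2\ge\frac{s^2}4(\theta\log\theta-\theta+1),
$$
and this is unbounded. $\square$

\end{document}
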